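# THE POSSIBLE WEAK LIMITS OF k-NN DENSITY AND REGRESSION ESTIMATORS WITH VARYING k AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

Let the design have an arbitrary density on $\mathbb R^d$ and let the response have a finite second moment. We consider the Euclidean $k$-nearest neighbor density and regression estimators with $k=[k_nt]$, centered at the true values and scaled by $k_n^{1/2}$, where $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. At almost every point, any continuous weak limit of these processes is shown to be a Brownian term plus a drift $\beta t^{2j/d}$, with $j$ a nonnegative integer. In the density problem $j\le1$, and a nonconstant drift forces a generalized Laplacian to exist. For $d\ge2$ the classification fails along subsequences. We also show that, at almost every point where the density estimator with $k=[n^{4/(d+4)}]$ merely has error $O_p(n^{-2/(d+4)})$, its weighted integrals over $k$ obey an asymptotic linear model, so that the bias can be removed.

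*AMS subject classifications.* Primary 62G07, 62G08; secondary 62G20, 60F17, 28A15.

*Key words and phrases.* Nearest neighbor, weak convergence, asymptotic linear model, regular variation, generalized Laplacian, entire functions of exponential type.

## 1. Introduction

Rules for choosing $k$ in a $k$-nearest neighbor ($k$-NN) estimator, or for combining several values of $k$, often rest on a limit theorem describing how the estimator varies with $k$. Bhattacharya and Mack (1987) proved such a theorem on the line. Under second-order smoothness, with $k=[n^{4/5}t]$, the normalized density and regression estimators both converge to $\beta t^2$ plus a multiple of $t^{-1}B(t)$, where $B$ is a Brownian motion. Krieger and Pickands (1981) had found the same limit for kernel estimators, and Bhattacharya and Mack (1990) treated several dimensions. Since the drift is known up to one coefficient, the estimators follow an asymptotic linear model. This justifies plug-in rules of the kind introduced by Woodroofe (1970), and it yields linear combinations that improve on the best single $k$.

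How much of this structure is due to the smoothness assumption? At a single point, all of it is. A density that behaves like $f(x)+|y-x|^s$ near $x$ gives the drift $\beta t^{s/d}$ at $x$, with $k$ of order $n^{2s/(2s+d)}$. One therefore expects a different limit theory for each order of smoothness. In this spirit, Kotlyarova, Schafgans and Zinde-Walsh (2016) treat the order of the bias as an unknown to be estimated. Other work weakens the conditions that suffice for the second-order theory; see Kabgani and Lotfian (2026). We know of no earlier result that says which limits can occur on a set of positive probability.

We show in Section 2 that the expected continuum of limit theories is confined to null sets. We assume only that the design has a density and that the response has a second moment. Distances are Euclidean, the scaling is by $k_n^{1/2}$, and limits are required to have continuous paths. The sequence $k_n$ may depend on the point, subject to $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. Then, at almost every point,

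(i) the only possible nonconstant drift in the density problem is $\beta t^{2/d}$, and if it occurs, the density has a generalized Laplacian there;

(ii) the only possible drifts in the regression problem are $\beta t^{2j/d}$ with $j$ a nonnegative integer, however rough the design density may be.

For $d\ge2$ we also construct a continuous density for which drifts of every continuous shape arise along subsequences, at almost every point of a cube. In Section 3 we drop the hypothesis that a limit exists, and show that

(iii) at almost every point where the density estimator with $k=[n^{4/(d+4)}]$ has error $O_p(n^{-2/(d+4)})$, the linear model holds for its weighted integrals over $k$.

The same is true of the regression estimator if, in addition, it attains this rate uniformly over a range of $k$. Section 4 gives applications.

The closest earlier results belong to real analysis. Marstrand (1964) proved that if the mass of small balls is asymptotic to a multiple of $r^s$ on a set of positive mass, then $s$ is an integer; see also Preiss (1987). Statement (i) is an analogue for the second term in the expansion of the mass. For $d=1$, the analytic part of (iii) follows from the theorem of Marcinkiewicz and Zygmund (1936) on symmetric differences. That argument uses reflections, which are not available for balls in higher dimensions.

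The difficulty is that the hypotheses hold only on a measurable set, off which the bias may be far larger. After reducing the problem to ball averages in Section 5, we mix these averages into entire functions. In Section 6, potential theory carries information about these functions from the set to complex neighborhoods of almost all its points. Differential identities then determine the exponent in Sections 7 and 8. Section 9 treats subsequences.

## 2. The main results

Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, where $X$ has a Lebesgue density $f$ on $\mathbb R^d$ and $EZ^2<\infty$. Write $\mu(x)=E(Z|X=x)$ and $\sigma^2(x)=\operatorname{Var}(Z|X=x)$. In the theorems, "almost every $x$" refers to the law of $X$ unless stated otherwise, so we may suppose $f(x)>0$.

For fixed $x$, let $Y_{n1}<\dots<Y_{nn}$ be the ordered distances $|X_i-x|$, and let $Z_{n1},\dots,Z_{nn}$ be the corresponding responses. With $\omega_d$ the volume of the unit ball, the estimators are
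$$f_{nk}(x)=\frac{k}{n\omega_dY_{nk}^d},\qquad \mu_{nk}(x)=\frac1k\sum_{i=1}^kZ_{ni}.$$
For positive numbers $k_n$ define
$$T_n(t)=k_n^{1/2}\{f_{n,[k_nt]}(x)/f(x)-1\},\qquad S_n(t)=k_n^{1/2}\{\mu_{n,[k_nt]}(x)-\mu(x)\}.$$

We call $\{k_n\}$ *admissible* if $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. We say that a process *converges on* $[a,b]$, where $0<a<b<\infty$, if it converges weakly in $D[a,b]$ to a process with continuous paths.

Let $A_ru(x)$ be the average of $u$ over the ball with center $x$ and radius $r$. The *generalized Laplacian* is
$$\Delta^*f(x)=\lim_{r\to0}2(d+2)r^{-2}\{A_rf(x)-f(x)\}.$$

**THEOREM D.1.** *For almost every $x$, the following holds for all admissible $\{k_n\}$ and all $[a,b]$. If $T_n$ converges on $[a,b]$, then*
$$\{T_n(t)\}\to_{\mathscr D}\{\beta t^{2j/d}+t^{-1}B(t)\}$$
*for some real $\beta$ and some $j\in\{0,1\}$. If $\beta\ne0$, the convergence holds on every compact subinterval of $(0,\infty)$, and*
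$$\log k_n/\log n\to4j/(4j+d).\tag{1}$$
*If $\beta\neq0$ and $j=1$, then $\Delta^*f(x)$ exists and is finite.*

**THEOREM R.1.** *For almost every $x$, the following holds for all admissible $\{k_n\}$ and all $[a,b]$. If $S_n$ converges on $[a,b]$, then*
$$\{S_n(t)\}\to_{\mathscr D}\{\beta t^{2j/d}+\sigma(x)t^{-1}B(t)\}$$
*for some real $\beta$ and some integer $j\ge0$. If $\beta\ne0$, the convergence holds on every compact subinterval of $(0,\infty)$, and (1) holds.*

**REMARK 2.1.** Conversely, at almost every point where $\Delta^*f(x)$ exists and is finite, Lemma 1 below shows that $T_n$ converges for $k_n=n^{4/(d+4)}$, with $j=1$ and
$$\beta=\frac{\Delta^*f(x)}{2(d+2)f(x)\{\omega_df(x)\}^{2/d}}.$$
For $d=1$ this is the limit found by Bhattacharya and Mack. In the case $j=0$ the drift is constant, so the limit has no trade-off between bias and variance.

**REMARK 2.2.** The two problems do differ. Let $d=1$, $f(x)=3x^2/7$ and $\mu(x)=x^{-3}$ on $(1,2)$. Then
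$$A_r(\mu f)(x)-\mu(x)A_rf(x)=3r^4/(35x^5)+O(r^6).$$
By Lemma 1, $j=2$ occurs throughout the interval, with $k_n=n^{8/9}$. We do not determine which larger $j$ occur.

Both theorems concern convergence along all $n$. For subsequences the situation resembles that of Doeblin's (1940) universal laws.

**THEOREM S.** *Let $d\ge2$ and $k_n=n^\gamma$, where $0<\gamma<4/(d+4)$. There are a continuous density $f$, positive on $[0,1]^d$, and a subset of this cube of full Lebesgue measure, with the following property. For every continuous $h$ on $(0,\infty)$ there is a subsequence along which, at every $x$ in the subset and on every $[a,b]$,*
$$\{T_n(t)\}\to_{\mathscr D}\{h(t/f(x))/f(x)+t^{-1}B(t)\}.$$

## 3. Asymptotic linear models without smoothness conditions

We now assume a rate of convergence instead of a limit. In this section $k_n=n^{4/(d+4)}$. A *weight* is an integrable function that vanishes outside a compact subinterval of $(0,\infty)$.

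**THEOREM D.2.** *For almost every $x$ at which $T_n(1)=O_p(1)$, there is a real $\beta$ such that, for every weight $w$,*
$$\int T_n(t)w(t)\,dt\to_{\mathscr D}\int\{\beta t^{2/d}+t^{-1}B(t)\}w(t)\,dt.$$

**THEOREM R.2.** *For almost every $x$ at which $T_n(1)=O_p(1)$ and $\sup_{a\le t\le b}|S_n(t)|=O_p(1)$ for some $0<a<b$, there is a real $\beta$ such that, for every weight $w$,*
$$\int S_n(t)w(t)\,dt\to_{\mathscr D}\int\{\beta t^{2/d}+\sigma(x)t^{-1}B(t)\}w(t)\,dt.$$

These theorems do not assert convergence for an individual $t$. They cover linear combinations in which $k$ is spread over an interval.

## 4. Applications

**4.1. *A single sequence of estimators.*** The exponent $4/(d+4)$ is forced even if $k$ is not varied.

**COROLLARY 1.** *For almost every $x$ the following holds. Let $k_n=cn^\gamma$, with $c>0$ and $0<\gamma<1$. If $T_n(1)$ converges in distribution to a law whose median is unique and nonzero, then $\gamma=4/(d+4)$, and $\Delta^*f(x)$ exists and is finite and nonzero.*

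This follows from Lemmas 3 and 7 below. In particular, outside a null set, no other power of $n$ gives $T_n(1)$ a normal limit with nonzero mean.

**4.2. *Bias correction.*** Fix a weight with $\int w=1$ and $\int t^{2/d}w(t)\,dt=0$, and put
$$\hat f_w=\int f_{n,[k_nt]}(x)w(t)\,dt,\qquad \mathscr V(w)=\iint\frac{w(t)w(t')}{\max(t,t')}\,dt\,dt'.$$
Under the hypothesis of Theorem D.2, for almost every $x$,
$$k_n^{1/2}\{\hat f_w/f(x)-1\}\to_{\mathscr D}N(0,\mathscr V(w)).\tag{2}$$
The interval $\hat f_w[1\pm z_{\alpha/2}\{\mathscr V(w)/k_n\}^{1/2}]$ therefore has limiting coverage $1-\alpha$. Bias-corrected intervals are usually justified by smoothness in a neighborhood of $x$, as in Calonico, Cattaneo and Farrell (2018). Here it is enough that the uncorrected estimator attains its usual rate.

**4.3. *Relative efficiency.*** Suppose $T_n$ converges for an admissible $\{k_n\}$, and the mean square of the limit is not simply a constant plus $t^{-1}$. At almost every such point, Theorem D.1 shows that this mean square is $\beta^2t^{4/d}+t^{-1}$ with $\beta\ne0$. Its minimum is $(1+d/4)/t^*$, attained at $t^*=\{d/(4\beta^2)\}^{d/(d+4)}$.

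Relation (2) holds for the same $k_n$, and replacing $w(t)$ by $b^{-1}w(t/b)$ divides $\mathscr V(w)$ by $b$. The asymptotic efficiency of the combination relative to the best $t$ is thus
$$(1+d/4)\,b/\{t^*\mathscr V(w)\}.$$
So the unbounded gain noticed by Bhattacharya and Mack is available, with weights that do not depend on $f$, at almost every point where the limit has a trade-off between bias and variance. These statements concern a fixed distribution and are not uniform over a class; compare Brown, Low and Zhao (1997).

## 5. Reduction to ball averages

Put $g=\mu f$ and
$$e_x^D(r)=A_rf(x)-f(x),\qquad e_x^R(r)=A_rg(x)-\mu(x)A_rf(x).$$
We omit the superscript in statements that apply to both.

In this section $x$ is fixed and $f(x)>0$. We assume that $x$ is a Lebesgue point of $f$, of $g$ and of each function $g_m(y)=f(y)E\{Z^21(|Z|\ge m)|X=y\}$, $m=0,1,\dots$, and that $g_m(x)\to0$. Almost every $x$ qualifies. We also assume $k_n\to\infty$ and $k_n/n\to0$.

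Let $V_i=\omega_df(x)|X_i-x|^d$, with order statistics $V_{nk}$ and distribution function $H$. Put $r(v)=\{v/(\omega_df(x))\}^{1/d}$, so that
$$H(v)=v\{1+e_x^D(r(v))/f(x)\}.\tag{3}$$
Define
$$h_n(t)=k_n^{1/2}e_x(r(tk_n/n))/f(x),$$
$$N_n(t)=\sum_{i\le n}1(V_i\le tk_n/n),\qquad M_n(t)=\sum_{i\le n}\{Z_i-\mu(x)\}1(V_i\le tk_n/n).$$
Separating the means gives
$$N_n(t)=k_nt+k_n^{1/2}\{th_n^D(t)+B_n(t)\},\qquad M_n(t)=k_n^{1/2}\{th_n^R(t)+B_n'(t)\},$$
where $B_n$ and $B_n'$ are centered. Our assumptions on $x$ give the Lindeberg condition and the limiting covariances $\min(t,t')$ and $\sigma^2(x)\min(t,t')$. The index sets are nested, so Theorem 2.11.22 of van der Vaart and Wellner (1996), the central limit theorem for classes changing with $n$, gives $B_n\to_{\mathscr D}B$ and $B_n'\to_{\mathscr D}\sigma(x)B$ on bounded intervals.

It follows that $\theta_n(t)=N_n(t)/k_n$ and $\tau_n(t)=nV_{n,[k_nt]}/k_n$ tend to $t$ locally uniformly in probability. With $\tau=\tau_n(t)$ we have the identities
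$$T_n(t)=h_n^D(\tau)+\frac{B_n(\tau)}\tau,\qquad S_n(t)=\frac{k_n}{[k_nt]}\{\tau h_n^R(\tau)+B_n'(\tau)\}.\tag{4}$$

**LEMMA 1.** *The following hold along any subsequence.*

(i) *If $h_n\to h$ locally uniformly on $(0,\infty)$, then on every $[a,b]$ the process $T_n$ converges to $h(t)+t^{-1}B(t)$, or $S_n$ to $h(t)+\sigma(x)t^{-1}B(t)$, respectively.*

(ii) *If $T_n$ or $S_n$ converges on $[a,b]$, then the corresponding $h_n$ converges locally uniformly on $(a,b)$, and the limit process has the form in* (i) *there.*

(iii) *If $\sup_{[a,b]}|S_n|=O_p(1)$, then $h_n^R$ is uniformly bounded on compact subsets of $(a,b)$.*

**PROOF.** Part (i) follows from (4). For the converse we use the duality between neighbor distances and counts, as in Moore and Yackel (1977). Put $\theta=\theta_n(t)$. Since $\tau_n(\theta)\le t<\tau_n(\theta+k_n^{-1})$,
$$T_n(\theta+k_n^{-1})-t^{-1}k_n^{-1/2}\le h_n^D(t)+t^{-1}B_n(t)\le T_n(\theta).$$
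Also $th_n^R(t)+B_n'(t)=\theta S_n(\theta)$, which proves (iii).

Under (ii), these relations show that $h_n^D-(T_n-t^{-1}B_n)$, or $h_n^R-(S_n-t^{-1}B_n')$, tends to zero in probability, locally uniformly on $(a,b)$. Hence the nonrandom functions $h_n$ are locally bounded and asymptotically equicontinuous. Each of their subsequential limits is the mean function of the limit process, so they converge. □

We call $e_x$ *regularly varying with index $s$* if $e_x(r)\neq0$ for small $r$, and $e_x(tr)/e_x(r)\to t^s$ as $r\to0$ for every $t>0$. The convergence is then locally uniform in $t$. Moreover, regular variation follows once this ratio has a finite positive limit for all $t$ in an interval. For both facts see Bingham, Goldie and Teugels (1987), Sections 1.2–1.5. The next argument is the usual sequential criterion from their Section 1.9.

**LEMMA 2.** *Let $\{k_n\}$ be admissible, and let $h_n\to h\not\equiv0$ locally uniformly on $(a,b)$. Then $e_x$ is regularly varying with some index $s\ge0$. Further, $h_n(t)\to\beta t^{s/d}$ locally uniformly on $(0,\infty)$ with $\beta\ne0$, and $\log k_n/\log n\to2s/(2s+d)$.*

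**PROOF.** Choose $t_0$ with $h(t_0)\ne0$. For small $v$, let $n$ be the last index with $t_0k_n/n\ge v$. As $v\to0$ we have $n\to\infty$, and $t_v=nv/k_n\to t_0$ by admissibility. Thus $e_x(r(v))\neq0$ for small $v$, and for $\lambda$ near 1,
$$\frac{e_x(r(\lambda v))}{e_x(r(v))}=\frac{h_n(\lambda t_v)}{h_n(t_v)}\to\frac{h(\lambda t_0)}{h(t_0)}>0.$$
So $e_x$ is regularly varying. Its index is nonnegative because $e_x(r)\to0$. Now $h_n(t)/h_n(t_0)\to(t/t_0)^{s/d}$ locally uniformly. Taking logarithms in $|h_n(1)|\to|\beta|$ gives $\frac12\log k_n=\{s/d+o(1)\}\log(n/k_n)$. □

**LEMMA 3.** *Let $k_n=cn^\gamma$ with $0<\gamma<1$, and put $s=d\gamma/\{2(1-\gamma)\}$. If $T_n(1)=O_p(1)$, then $e_x^D(r)=O(r^s)$. If $T_n(1)$ converges in distribution to a law with a unique median $\beta\neq0$, then $r^{-s}e_x^D(r)$ has a finite nonzero limit.*

**PROOF.** Let $k=[k_n]$, and let $v_n$ be a median of $V_{nk}$. Then $z_n=k_n^{1/2}\{k/(nv_n)-1\}$ is a median of $T_n(1)$. It is bounded in the first case and tends to $\beta$ in the second. Also $H(v_n)$ is the median of a uniform order statistic, so it equals $(k/n)\{1+o(k^{-1/2})\}$. Hence
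$$H(v_n)/v_n-1=\{z_n+o(1)\}k_n^{-1/2}.$$
The quantity $v_{n+1}/v_n-1$ is $O(k_n^{-1/2})$ in the first case and $o(k_n^{-1/2})$ in the second. Finally, $k_n^{-1/2}$ is asymptotic to a constant times $v_n^{s/d}$. Use the monotonicity of $H$ between consecutive $v_n$, and then (3). □

## 6. Entire functions on a set of positive measure

In Sections 6–8, null sets are Lebesgue null sets, $z$ ranges over $\mathbb C^d$, and $C$ denotes a constant that may change from line to line. The first lemma is a Bernstein inequality for general sets, in the tradition of Akhiezer and Levin (1960) and Baran (1992). We prove the form that we need.

**LEMMA 4.** *Let $E\subset\mathbb R^d$ be compact. For almost every $x\in E$ there is a constant $C$ with the following property. If $\tau>0$, $F$ is entire, $|F(z)|\le e^{\tau(1+|z|)}$ on $\mathbb C^d$ and $|F|\le1$ on $E$, then*
$$|F(x+z)|\le e^{C\tau|z|}\quad\text{for all }z.$$

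**PROOF.** Let $\mathscr U(E,K)$ be the class of continuous plurisubharmonic functions $u$ that vanish on $E$ and satisfy $0\le u(z)\le K(1+|z|)$. The function $\tau^{-1}\log^+|F|$ belongs to $\mathscr U(E,1)$. It therefore suffices to prove that, for almost every $x\in E$, $u(x+z)\le C|z|$ for all $u\in\mathscr U(E,K)$. Only small $z$ need attention.

First let $d=1$. Let $\Phi$ be the upper semicontinuous regularization of the supremum of the class. By the Brelot–Cartan theorem [Ransford (1995), Section 3.4], $\Phi$ is subharmonic and equals the supremum outside a polar set. Polar sets have zero length, so $\Phi=0$ almost everywhere on $E$.

Let $\lambda$ be the Riesz measure of $\Phi$. Restrict it to $|\operatorname{Im}z|\le1$ and project it on the real line. The projection has a finite derivative almost everywhere, so $\lambda\{|z-x|\le t\}=O(t)$ for almost every real $x$. If also $\Phi(x)=0$, Jensen's formula shows that the mean of $\Phi$ on the circle $|z-x|=\rho$ is
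$$\int_0^\rho\lambda\{|z-x|\le t\}\,\frac{dt}t=O(\rho).$$
Since $\Phi$ is nonnegative and subharmonic, it is at most three times this mean on $|z-x|\le\rho/2$. This settles $d=1$.

For general $d$, let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors and fix $\varepsilon>0$. The set
$$E_1=\{x\in E:\ u(x+\zeta\mathbf e_1)\le C_1|\zeta|\text{ for all }\zeta\in\mathbb C,\ u\in\mathscr U(E,K)\}$$
is compact. By the case $d=1$ and Fubini's theorem, $E\setminus E_1$ has measure less than $\varepsilon$ if $C_1$ is large. For $|z_1|\le1$, the function $\{u(\cdot+z_1\mathbf e_1)-C_1|z_1|\}^+$ belongs to $\mathscr U(E_1,2K)$. Repeat the argument for this class in the direction $\mathbf e_2$, and so on. Outside a subset of $E$ of measure at most $d\varepsilon$, we obtain $u(x+z)\le\sum C_i|z_i|$ for $|z|\le1$. □

Call the points given by Lemma 4 *good points* of $E$.

**COROLLARY 2.** *Let $x$ be a good point of $E$ and let $p,q\ge0$. There is a constant $C$ such that, whenever $0<r\le1$, $\kappa\ge1$, $A>0$ and $G$ is entire with*
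$$|G(z)|\le Ar^{-q}e^{\kappa|z|/r}\ \text{ on }\mathbb C^d,\qquad|G(y)|\le A(1+|y-x|/r)^p\ \text{ on }E,$$
*we have $|G(x+rz)|\le CAe^{C\kappa|z|}$ for $|z|\le1$.*

**PROOF.** Take a Schwartz function with compactly supported Fourier transform and value 1 at the origin. A suitable dilate $\eta$ satisfies $|\eta(z)|\le Ce^{|z|}$ everywhere and $|\eta(z)|\ge\frac12$ for $|z|\le1$. Apply Lemma 4 to $G(z)\eta((z-x)/r)/(CA)$ with $\tau=(\kappa+1+q+|x|)/r$, using $r^{-q}\le e^{q/r}$. □

We next build entire functions from ball averages. For a radial function $\psi(y)=\psi_0(|y|)$, put $\psi_r(y)=r^{-d}\psi(y/r)$ and $m_\psi(t)=-\omega_dt^d\psi_0'(t)$. For the smooth decaying kernels used below and $u\in L^1$, writing $\psi$ as a mixture of indicators of balls gives
$$\psi_r*u(y)=\int_0^\infty A_{tr}u(y)\,m_\psi(t)\,dt,\tag{5}$$
$$c_s(\psi):=\int_0^\infty t^sm_\psi(t)\,dt=(1+s/d)\int|y|^s\psi(y)\,dy.$$

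Let $\mathscr K$ be the class of real radial Schwartz functions with compactly supported Fourier transform. It is closed under dilation and under $\Delta$. Fix $\varphi\in\mathscr K$ with $\varphi\ge0$ and $\int\varphi=1$; a normalized square will do.

By a *family* we mean entire functions $F_r$, $0<r\le1$, satisfying $|F_r(z)|\le Cr^{-q}e^{\kappa|z|/r}$ with constants independent of $r$. If $\psi\in\mathscr K$ and $u\in L^1$, then $\psi_r*u$ is a family. Sums and products of families are families, and so is $F_{r/2}$.

Consider the set of $y$ with $f(y)>0$ at which $e_y$ is regularly varying with an index $s(y)>0$. It is measurable, because $e_y(r)$ is continuous in $r$. By the theorems of Egorov and Lusin, it is, up to a null set, a countable union of compact sets $E$ with these properties:

(a) $f$, $\mu$ and $s$ are continuous on $E$, and $A_rf\to f$ uniformly on $E$.

(b) For some $r_0$, $e_y(r)\ne0$ whenever $y\in E$ and $r\le r_0$.

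(c) $e_y(tr)/e_y(r)\to t^{s(y)}$ uniformly for $y\in E$ and $\frac12\le t\le2$.

We call these *uniform sets*. Fix one, and fix any $\nu>\max_Es$. After decreasing $r_0$, iteration of (c) gives
$$C^{-1}|e_y(r)|\le|e_y(\rho)|\le C(\rho/r)^\nu|e_y(r)|,\qquad y\in E,\ r\le\rho\le r_0.\tag{6}$$
The function $e_y(r_0)$ is continuous and nonzero on $E$, and $e_y(\rho)$ is bounded for $y\in E$, $\rho\ge r_0$. Hence, for $y\in E$, $r\le r_0$ and all $t>0$,
$$C^{-1}r^\nu\le|e_y(r)|\le C,\qquad|e_y(tr)|\le C(1+t)^\nu|e_y(r)|.\tag{7}$$
By dominated convergence, for $\psi\in\mathscr K$,
$$\frac1{e_y(r)}\int_0^\infty e_y(tr)m_\psi(t)\,dt\to c_{s(y)}(\psi)\quad\text{uniformly on }E.\tag{8}$$

Say that a family $G_r$ has *profile* $\alpha$ if $\alpha$ is continuous on $E$ and $G_r(y)/e_y(r)\to\alpha(y)$ uniformly on $E$. The next lemma is the main step. It shows that regular variation in $r$ makes such a family asymptotically constant in space, although the slowly varying factor of $e_y(r)$ may depend on $y$.

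**LEMMA 5.** *Let $x$ be a good point of a uniform set $E$. Suppose that some family $F_r$ has a profile with no zeros on $E$. Then:*

(i) *$|e_y(r)|\le C|e_x(r)|(1+|y-x|/r)^{\nu+1}$ for $y\in E$ and all small $r$.*

(ii) *If a family $G_r$ has profile $\alpha$, then $G_r(x+rz)/e_x(r)\to\alpha(x)$ uniformly for $|z|\le1$, as $r\to0$ through powers of 2.*

**PROOF.** By (6) it suffices to use dyadic radii throughout. Scale $F_r$ so that its profile is 1 at $x$. Take $r_0$ dyadic and so small that $|F_r(y)|$ and $|e_y(r)|$ are comparable for $y\in E$, $r\le r_0$. Put $p=\nu+1$ and
$$K_r=\sup_{y\in E}\frac{|e_y(r)|}{|e_x(r)|(1+|y-x|/r)^p}\ge1,\qquad\delta_r=\sup_{|z|\le1}\frac{|F_r(x+rz)-F_r(x)|}{|e_x(r)|}.$$

We first claim that if the profile of a family $G_r$ vanishes at $x$, then
$$\sup_{|z|\le1}|G_r(x+rz)|=o(K_r|e_x(r)|).\tag{9}$$
Given $\varepsilon>0$, put $A=\varepsilon K_r|e_x(r)|$, so that $A\ge\varepsilon r^\nu/C$. For $y\in E$ in a fixed small neighborhood of $x$, and for small $r$,
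$$|G_r(y)|\le\varepsilon|e_y(r)|\le A(1+|y-x|/r)^p.$$
On the rest of $E$, $G_r$ is bounded, while the last expression tends to infinity uniformly because $p>\nu$. The growth condition of Corollary 2 holds for small $r$ if the exponent $q$ of the family is increased by $\nu+1$. The constant in that corollary does not depend on $\varepsilon$, so (9) follows.

The profile of $F_{r/2}-2^{-s(x)}F_r$ vanishes at $x$. By the Schwarz lemma, $|F_r(x+rz)-F_r(x)|\le\frac12\delta_r|e_x(r)|$ for $|z|\le\frac12$. Since $e_x(r/2)/e_x(r)\to2^{-s(x)}$, (9) gives
$$\delta_{r/2}\le\{\tfrac12+o(1)\}\delta_r+o(K_r).\tag{10}$$

We now bound $K_r$ in terms of $\bar\delta_r=1+\max_{r\le\rho\le r_0}\delta_\rho$. For $y\in E$ with $|y-x|\le r_0$, let $\rho$ be the least dyadic number that is at least $\max(r,|y-x|)$. By (6),
$$|e_y(r)|\le C|F_\rho(y)|\le C(1+\delta_\rho)|e_x(\rho)|\le C\bar\delta_r(\rho/r)^\nu|e_x(r)|.$$
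For $|y-x|>r_0$, (7) gives $|e_y(r)|\le Cr^{-\nu}|e_x(r)|$. Thus $K_r\le C\bar\delta_r$.

By (10), $\delta_{r/2}\le\frac34\bar\delta_r$ for small $r$, and therefore $\bar\delta_{r/2}\le\max(\bar\delta_r,4)$. So $\bar\delta_r$ and $K_r$ are bounded, which proves (i). Then (10) gives $\delta_r\to0$, which is (ii) for $F_r$. For any other family, apply (9) to $G_r-\alpha(x)F_r$. □

**LEMMA 6.** *Let $s>0$ and let $J$ be a positive integer. If $c_s(\Delta^J\psi)=0$ for every $\psi\in\mathscr K$, then $s\in\{2,4,\dots,2J-2\}$.*

**PROOF.** The heat kernel at time $t$ is a limit of members of $\mathscr K$ in the Schwartz topology. Its absolute moment of order $s$ is a positive multiple of $t^{s/2}$. The heat equation therefore gives $(d/dt)^Jt^{s/2}=0$. □

## 7. Proofs of Theorems D.1, D.2 and R.2

**LEMMA 7.** *For almost every $x$ with $f(x)>0$ at which $e_x^D$ is regularly varying with index $s>0$, we have $s=2$.*

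**PROOF.** Let $x$ be a good point of a uniform set. If $\psi\in\mathscr K$ and $\int\psi=0$, then $\psi_r*f$ has profile $c_{s(y)}(\psi)$, by (5) and (8). For $\psi=\varphi_{1/2}-\varphi$ this profile is $(2^{-s(y)}-1)c_{s(y)}(\varphi)\ne0$. So Lemma 5 applies.

For any $\psi\in\mathscr K$, put $G_r=(\Delta\psi)_r*f$. Lemma 5(ii) and Cauchy's estimates give $r^2\Delta G_r(x)=o(e_x(r))$ along dyadic $r$. But $r^2\Delta G_r=(\Delta^2\psi)_r*f$, whose profile at $x$ is $c_s(\Delta^2\psi)$. This number therefore vanishes, and Lemma 6 with $J=2$ gives $s=2$. □

The next lemma uses two classical results.

- *Carleson (1962).* Suppose a harmonic function on a half-space is bounded below in some truncated cone at each point of a measurable boundary set. Then it has a finite nontangential limit at almost every point of the set.
- *Wiener (1932).* Let $L$ be bounded and measurable on $(0,\infty)$, and let $w_0\in L^1(0,\infty)$ satisfy $\int t^{i\theta}w_0(t)\,dt\ne0$ for all real $\theta$. If $\int L(tr)w_0(t)\,dt\to\ell\int w_0$ as $r\to0$, then the same holds with any $w\in L^1(0,\infty)$ in place of $w_0$.

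**LEMMA 8.** *Let $u\in L^1(\mathbb R^d)$ be real. Put $e_x(r)=A_ru(x)-u(x)$ and $L_x(r)=r^{-2}e_x(r)$.*

(i) *If $u=f$, then $L_x(r)$ has a finite limit as $r\to0$ for almost every $x$ with $f(x)>0$ at which $e_x$ is regularly varying with index 2.*

(ii) *For almost every $x$ at which $e_x(r)=O(r^2)$, there is a number $\ell$ such that $\int L_x(tr)w(t)\,dt\to\ell\int w$ for all $w\in L^1(0,\infty)$.*

**PROOF.** For (i), work on a uniform set $E$ with $s\equiv2$ and $\nu=5/2$, and put $\epsilon(r)=|e_x(r)|$. For (ii), it suffices to work on a compact set $E$ on which $|e_y(r)|\le Cr^2$ for all $r>0$; put $\epsilon(r)=r^2$. Let $x$ be a good point of $E$. In both cases, for small $r$, we have $\epsilon(r)\ge r^{5/2}/C$ and
$$|e_y(tr)|\le C\epsilon(r)(1+t)^{5/2}(1+|y-x|/r)^{7/2},\qquad y\in E,\ t>0.\tag{11}$$
In case (i) this follows from (7) and Lemma 5(i).

Let $P$ be the Poisson kernel, with Fourier transform $e^{-|\xi|}$. The function
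$$U(y,r)=\Delta(P_r*u)(y)=r^{-2}(\Delta P)_r*u(y)$$
is harmonic for $r>0$. Also $\int\Delta P=0$ and $m_{\Delta P}(t)=O((1+t)^{-4})$.

Use a smooth radial dyadic partition of unity in $\xi$ to write $\Delta P=\sum_{l\ge0}\psi^l$. The Fourier transform of $\psi^l$ is supported in $|\xi|\le2^{l+1}$, and for $l\ge1$ also in $|\xi|\ge2^{l-1}$. For $l\ge1$, each Schwartz seminorm of $\psi^l$ is $O(e^{-2^l/4})$. Consequently $\psi^0$ differs from $\Delta P$ by a Schwartz function. Thus, for every $l\ge0$, $\int\psi^l=0$ and
$$\|\widehat{\psi^l}\|_1+\int(1+t)^{5/2}|m_{\psi^l}(t)|\,dt\le Ce^{-2^l/4}.$$
By (5) and (11), Corollary 2 applies to $\psi^l_r*u$ with $A=C\epsilon(r)e^{-2^l/4}$, $\kappa=2^{l+1}$, $p=7/2$ and $q=d+3$. It gives
$$|\psi^l_r*u(x+rz)|\le C\epsilon(r)\exp\{-(\tfrac14-C|z|)2^l\},\qquad|z|\le1.$$
Sum over $l$. For some $\delta>0$, the function $r^2U(x+rz,r)$ extends holomorphically to $|z|<\delta$, where it is bounded by $C\epsilon(r)$.

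In case (i), (7) and dominated convergence give
$$U(x,r)/L_x(r)\to c_2(\Delta P)=2(d+2).$$
By the Schwarz lemma, $U$ has constant sign in a narrower truncated cone at $x$. Carleson's theorem, applied to $U$ and to $-U$, proves (i).

In case (ii), $U$ is bounded in a truncated cone at $x$. So, for almost every $x\in E$,
$$U(x,r)=\int L_x(tr)\,t^2m_{\Delta P}(t)\,dt$$
has a finite limit. With $\zeta=2+i\theta$, integration by parts gives
$$\int t^{\zeta}m_{\Delta P}(t)\,dt=\Big(1+\frac\zeta d\Big)\zeta(\zeta+d-2)\,\frac{\Gamma(\frac{d+i\theta}2)\Gamma(\frac{1-i\theta}2)}{\Gamma(\frac d2)\Gamma(\frac12)}\ne0.$$
Wiener's theorem proves (ii). □

**PROOF OF THEOREM D.1.** Discard the null sets of Section 5, Lemma 7 and Lemma 8(i). None of them depends on $\{k_n\}$ or $[a,b]$. If $T_n$ converges, then $h_n\to h$ on $(a,b)$ by Lemma 1(ii). If $h\equiv0$, take $\beta=0$. Otherwise Lemma 2 applies, and its index is 0 or 2 by Lemma 7. Put $j=s/2$, and use Lemma 1(i) and Lemma 8(i). □

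**PROOF OF THEOREMS D.2 AND R.2.** Lemma 3 gives $e_x^D(r)=O(r^2)$. Under the hypotheses of Theorem R.2, Lemma 1(iii) also gives $e_x^R(r)=O(r^2)$, and hence
$$A_rg(x)-g(x)=e_x^R(r)+\mu(x)e_x^D(r)=O(r^2).$$
Apply Lemma 8(ii) to $f$, and in the regression problem also to $g$. Note that $k_n^{1/2}r(tk_n/n)^2$ is a constant multiple of $t^{2/d}$. It follows in either problem that, for almost every $x$ under consideration, $h_n$ is uniformly bounded on bounded intervals, and $\int h_nw\to\beta\int t^{2/d}w(t)\,dt$ for some $\beta$ and every weight $w$.

By (4), it remains to show that
$$\int h_n(\tau_n(t))w(t)\,dt-\int h_n(t)w(t)\,dt\to_p0.$$
By approximation in $L^1$ we may take $w$ continuous. We may then replace $w(t)$ by $w(\tau_n(t))$ in the first integral, which becomes $k_n^{-1}\sum_{i\le n}(h_nw)(nV_i/k_n)$. This sum has variance $O(k_n^{-1})$ and mean $\int h_n(t)w(t)H'(tk_n/n)\,dt$. Since $x$ is a Lebesgue point of $f$, $H'(tk_n/n)\to1$ in $L^1$ on bounded intervals. □

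## 8. Proof of Theorem R.1

By Lemmas 1 and 2, it is enough to prove the following.

**LEMMA 9.** *For almost every $x$ with $f(x)>0$ at which $e_x^R$ is regularly varying with index $s>0$, $s$ is an even integer.*

**PROOF.** Let $x$ be a good point of a uniform set $E$, and a Lebesgue point of $f$. All radii below are dyadic.

The term $\mu(y)$ in $e_y^R$ has no analytic extension, so we eliminate it by forming a determinant. For $\psi\in\mathscr K$ put
$$W_r^\psi=(\varphi_r*f)(\psi_r*g)-(\varphi_r*g)(\psi_r*f).$$
This is a family. Its value at $y\in E$ is unchanged if $g$ is replaced by $g-\mu(y)f$. By (5), (8) and property (a), it has profile
$$f(y)\Big\{c_{s(y)}(\psi)-c_{s(y)}(\varphi)\int\psi\Big\}.$$
For $\psi=\varphi_{1/2}$ this profile has no zeros. Lemma 5 therefore gives, for every $\psi\in\mathscr K$ and uniformly on $|z|\le1$,
$$W_r^\psi(x+rz)=f(x)e_x(r)\Big\{c_s(\psi)-c_s(\varphi)\int\psi+o(1)\Big\}.\tag{12}$$
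Since $x$ is a Lebesgue point, we also have $\psi_r*f(x+rz)\to f(x)\int\psi$ uniformly on $|z|\le1$. In particular, for $r$ at most some $r_1$, the ratio
$$R_r=(\varphi_r*g)/(\varphi_r*f)$$
is holomorphic on the complex ball of radius $r$ about $x$.

We next approximate $R_r$ by a polynomial. Fix an integer $J>\nu$. On the complex ball of radius $\rho/2$ about $x$, (12) shows that
$$R_{\rho/2}-R_\rho=\frac{W_\rho^{\varphi_{1/2}}}{(\varphi_\rho*f)(\varphi_{\rho/2}*f)}=e_x(\rho)\{\text{constant}+o(1)\}.$$
By Cauchy's estimates, the derivatives of order $J$ of this difference are $o(|e_x(\rho)|\rho^{-J})$ on the ball of radius $\rho/4$. Sum over $\rho=2r,4r,\dots,r_1$, using (6), (7) and $J>\nu$. It follows that the derivatives of order $J$ of $R_r$ are $o(|e_x(r)|r^{-J})$ on the ball of radius $r/2$. If $\pi_r$ is the Taylor polynomial of $R_r$ at $x$ of degree $J-1$, then $R_r-\pi_r=o(e_x(r))$ on that ball.

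Now put
$$D_r^\psi=\psi_r*g-\pi_r\,(\psi_r*f)=\frac{W_r^\psi}{\varphi_r*f}+(R_r-\pi_r)(\psi_r*f).$$
By (12), uniformly for $|z|\le\frac12$,
$$D_r^\psi(x+rz)/e_x(r)\to c_s(\psi)-c_s(\varphi)\int\psi.\tag{13}$$

For any polynomial $\pi$ of degree less than $J$ and any smooth $u$,
$$\sum_{i=0}^J(-1)^i\binom Ji\Delta^{J-i}(\pi\,\Delta^iu)=0.$$
Indeed, the left side is the $J$-fold commutator of $\Delta$ with multiplication by $\pi$, and each commutator lowers the degree of the coefficients. Apply this with $\pi=1$, $u=\psi_r*g$, and with $\pi=\pi_r$, $u=\psi_r*f$. Since $(r^2\Delta)^i\psi_r=(\Delta^i\psi)_r$, we obtain
$$\sum_{i=0}^J(-1)^i\binom Ji(r^2\Delta)^{J-i}D_r^{\Delta^i\psi}=0.$$
Evaluate at $x$ and divide by $e_x(r)$. By (13) and Cauchy's estimates, each term with $i<J$ tends to zero. The last term tends to $(-1)^Jc_s(\Delta^J\psi)$. Thus $c_s(\Delta^J\psi)=0$ for every $\psi\in\mathscr K$, and Lemma 6 completes the proof. □

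## 9. Proof of Theorem S

We use the Lax–Malgrange form of Runge's theorem [Hörmander (1983), Theorem 4.4.5]. Let $K$ be a finite union of disjoint closed cubes in $\mathbb R^d$, $d\ge2$, so that its complement is connected. Then any solution of $\Delta u+\lambda u=0$ near $K$ is a uniform limit on $K$ of solutions on all of $\mathbb R^d$.

**LEMMA 10.** *Let $d\ge2$, $0<\varepsilon<1$, and let $\Theta$ be continuous on $(0,\infty)$. There are a smooth periodic function $u$ and a periodic set $\mathscr G$ of density at least $1-\varepsilon$ such that*
$$|A_tu(y)-u(y)-\Theta(t)|\le\varepsilon,\qquad y\in\mathscr G,\ \varepsilon\le t\le1/\varepsilon.$$

**PROOF.** Approximate $\Theta$ on $[\varepsilon,1/\varepsilon]$ by a smooth $\Theta_0$ with compact support in $(0,\infty)$. The function $u_0(y)=\Theta_0(|y|)+|y|\Theta_0'(|y|)/d$ satisfies $A_tu_0(0)-u_0(0)=\Theta_0(t)$. Approximate $u_0$ uniformly on a large ball by a real trigonometric polynomial $u_1(y)=\sum_\xi a_\xi e^{i\xi\cdot y}$. By continuity we can arrange that, for some $\delta>0$,
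$$|A_tu_1(y)-u_1(y)-\Theta(t)|\le\varepsilon/2,\qquad|y|\le\delta,\ \varepsilon\le t\le1/\varepsilon.$$

In a sufficiently large cube choose finitely many disjoint closed cubes $Q_l$, with centers $y_l$ and diameters at most $\delta$. Choose them at distance more than $1+1/\varepsilon$ from the boundary, and so that they fill a fraction at least $1-\varepsilon$ of the large cube. For each $\xi$, Runge's theorem gives a global solution $u_\xi$ of $\Delta u+|\xi|^2u=0$ that is arbitrarily close to $e^{i\xi\cdot(y-y_l)}$ on every $Q_l$.

By the mean value formula for this equation, $A_t$ multiplies all its global solutions by the same number, namely the average of $e^{i\xi\cdot y}$ over $|y|\le t$. This number has modulus at most 1. Hence, for $u=\operatorname{Re}\sum a_\xi u_\xi$, the function $A_tu-u$ is arbitrarily close on $Q_l$ to $(A_tu_1-u_1)(\cdot-y_l)$, uniformly in $t$. Cut $u$ off smoothly within distance 1 of the boundary of the large cube, and extend $u$ and $\bigcup Q_l$ periodically. □

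To prove the theorem, take a sequence $h^{(m)}$ that is dense in $C(0,\infty)$ for locally uniform convergence. Apply Lemma 10 with $\varepsilon_m=2^{-m}$ and $\Theta(t)=h^{(m)}(t^d)$, obtaining $u^{(m)}$ and $\mathscr G_m$. Let $\chi$ be smooth with compact support, with $0\le\chi\le1$ and $\chi=1$ near $[0,1]^d$. Let $f_0$ be a smooth density that is positive on the support of $\chi$. For integers $n_m\uparrow\infty$, put $\rho_m=\{k_{n_m}/(n_m\omega_d)\}^{1/d}$ and
$$f(y)=f_0(y)+\sum_{m\ge1}k_{n_m}^{-1/2}\chi(y)\{u^{(m)}(y/\rho_m)-a_m\}.$$
The constant $a_m$ is chosen to give the $m$th term integral zero, so $|a_m|\le\sup|u^{(m)}|$.

With $n_0=1$, choose $n_m$ inductively so large that the following hold.

1. The $m$th term is bounded by $2^{-m-1}\min(k_{n_{m-1}}^{-1/2},\ \min_{\operatorname{supp}\chi}f_0)$.
2. The set $\rho_m\mathscr G_m$ covers all but measure $2\varepsilon_m$ of the unit cube, and $\chi=1$ within distance $\rho_m/\varepsilon_m$ of the cube.
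3. For $x$ in the cube and $t\le1/\varepsilon_m$, $f_0$ and the earlier terms together contribute at most $\varepsilon_mk_{n_m}^{-1/2}$ to $|e_x^D(t\rho_m)|$.

The third condition can be met because the earlier terms are smooth, and $\gamma<4/(d+4)$ implies $k_n^{1/2}(k_n/n)^{2/d}\to0$.

Then $f$ is a continuous density, positive on the cube. For $x$ in the cube and in $\rho_m\mathscr G_m$,
$$|k_{n_m}^{1/2}e_x^D(t\rho_m)-h^{(m)}(t^d)|\le3\varepsilon_m,\qquad\varepsilon_m\le t\le1/\varepsilon_m.$$
By the Borel–Cantelli lemma, almost every $x$ in the cube satisfies this for all large $m$. Given $h$, let $m\to\infty$ through values for which $h^{(m)}\to h$. Then $h^D_{n_m}(t)\to h(t/f(x))/f(x)$ locally uniformly, and Lemma 1(i) applies. □
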